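# The Lowest Double Descent Peak in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wang and Huang (2024) model head tuning as least squares on one trajectory of a linear Gaussian Hidden Markov Model (HMM). They report the risk curve of independent data, whose variance grows like $1/\delta$ at distance $\delta=|1-p/n|$ from the interpolation threshold. We determine how far temporal dependence can improve this curve. We construct stable HMMs with isotropic representations whose variance is only $(1+o(1))\log(1/\delta)$. We then prove that no stationary Gaussian sequence does better, whatever its covariance or hidden dimension, and with no mixing assumption. More generally, if the correlation time is at most $n/r$ for a fixed integer $r$, the smallest possible variance is $(1+o(1))\,r\log(1/\delta)$ on both sides of the threshold. Hidden dynamics can therefore reduce the pole to a logarithm, and no further. The lower bound is non-asymptotic and rests on integration by parts with a data-dependent weight at each frequency.

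## 1 Introduction

A linear head with $p$ inputs, fitted to $n$ samples, amplifies label noise most strongly when $p$ is close to $n$. Luo et al. (2024) study this effect for next-token prediction, with representations generated by an HMM. For $p/n\to\gamma<1$, their Theorem 1 gives a risk equal to the noise level times $\gamma/(1-\gamma)$. The transition matrix does not appear in this factor.

For independent samples the factor cannot be improved. Mourtada (2022) shows that its finite-sample counterpart is at least $p/(n-p+1)$ in expectation, for every nondegenerate distribution. His argument uses exchangeability, which a trajectory lacks. We ask how low the peak can be when the marginal law is Gaussian and the stationary dynamics are arbitrary.

Our answer has two parts. Hidden states that rotate at different frequencies make the features nearly orthogonal over the training window, and a weak coupling between them reduces the peak to $\log(1/\delta)$. Conversely, stationarity forces a logarithmic peak with the same leading constant. Both statements extend to a sharp trade-off between the height of the peak and the memory of the process.

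### Related Work

**Dependent samples.** Atanasov et al. (2024) and Moniri and Hassani (2024) compute ridge risks under separable space-time covariance. Lahiry and Tieplova (2026) treat finitely many groups of autoregressive features. Huang et al. (2026) reduce certain dependent designs to variance profiles and locate their peaks, assuming profile entries of order $1/n$. Our construction also uses a variance profile, but its nonzero entries have constant order. Our lower bound requires neither separability nor a common eigenbasis.

**Double descent.** Hastie et al. (2022) give the formulas for independent data on which Luo et al. build. Under arbitrary dependence, Jensen's inequality bounds the expected variance below by $p/n$ when $p\le n$. We know of no earlier bound that diverges at the threshold for all stationary Gaussian designs.

**Random matrix tools.** Integration by parts for resolvents is standard (Pastur and Shcherbina, 2011). Our correlation time is a rescaling of the covariance parameter of Bandeira et al. (2023). The construction exploits the relative rarity of small singular values in complex Gaussian matrices (Edelman, 1988), and uses a distance argument of Sankar et al. (2006). The whitening comparison for $p>n$ is that of Muthukumar et al. (2020).

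## 2 Formulations and Notation

**Data distribution.** Data vectors are rows. The model of Luo et al. has hidden states $z_t\in\mathbb R^d$, representations $x_t\in\mathbb R^p$ and targets $y_t\in\mathbb R^d$:
$$z_t=z_{t-1}A+\varepsilon_t,\qquad x_t=z_tW+u_t,\qquad y_t=z_tA+\xi_t. \tag{1}$$
Here $z_0\sim N(0,I_d)$, $\varepsilon_t\sim N(0,\sigma_\varepsilon^2I_d)$, $u_t\sim N(0,I_p)$ and $\xi_t\sim N(0,\sigma_\xi^2I_d)$ are independent.

Let $X$ have rows $x_0,\dots,x_{n-1}$. We call $X$ a *stationary Gaussian design* if its rows are consecutive terms of a centered stationary Gaussian sequence with covariance $\Sigma_x\succ0$, and $X$ has full rank almost surely. Every stationary instance of (1) qualifies, because of the noise $u_t$.

**Model setting.** Let $B$ be the population regression matrix of $y_t$ on $x_t$, and let $\Sigma_\epsilon\succeq\sigma_\xi^2I_d$ be the residual covariance. With $Y$ the matrix of targets, the head is $\widehat B=X^+Y$. Its risk and variance factor are
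$$R_X=\mathbb E\big[\|\Sigma_x^{1/2}(\widehat B-B)\|_F^2\mid X\big],\qquad V=\operatorname{Tr}\big(\Sigma_x(X^TX)^+\big).$$
The variance in Lemma 1 of Luo et al. is $\operatorname{Tr}(\Sigma_\epsilon)V$. As in that lemma, errors are weighted by $\Sigma_x$, which corresponds to an independent test point.

**Notation.** Put
$$\Phi=n^{-1/2}X\Sigma_x^{-1/2},\qquad V_\lambda=\tfrac1n\operatorname{Tr}(\Phi^T\Phi+\lambda I)^{-1},\qquad v(\omega)=n^{-1/2}(e^{it\omega})_{t=0}^{n-1},$$
where $v(\omega)$ is a unit column vector. We write $CN(0,s)$ for the circular complex Gaussian law with second absolute moment $s$. The letter $C$ denotes absolute constants, and subscripts indicate any dependence.

**Definition 1.** The *correlation time* of the design is $\tau=n\|\operatorname{Cov}(\operatorname{vec}\Phi)\|$.

**Remark.** Always $1\le\tau\le n$, by Cauchy–Schwarz. Independent samples have $\tau=1$. The condition $\tau\le n/r$ below is therefore no restriction when $r=1$.

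## 3 Analysis

We first relate $V$ to the risk and express stationarity in frequency coordinates. We then give the construction and the matching lower bound.

### 3.1 Foundational Preparation

**Lemma 1.** *In model (1), with $Z$ the matrix of hidden states,*
$$R_X=\mathbb E\big[\|\Sigma_x^{1/2}(X^+ZA-B)\|_F^2\mid X\big]+d\sigma_\xi^2\,V.$$

*Proof.* The label noise is centered and independent of $(X,Z)$, and $V=\|\Sigma_x^{1/2}X^+\|_F^2$. ∎

**Lemma 2.** *For every stationary Gaussian design there are finitely many frequencies $\omega_k$ and column vectors $w_k\in\mathbb C^p$ such that, in law,*
$$\Phi=\sum_k\big(g_kv_kw_k^*+\bar g_k\bar v_kw_k^T\big),\qquad 2\operatorname{Re}\sum_kw_kw_k^*=I_p. \tag{2}$$
*Here $v_k=v(\omega_k)$, and the $g_k$ are independent $CN(0,1)$.*

*Proof.* By Herglotz's theorem, the whitened autocovariances are the Fourier coefficients of a positive semidefinite matrix measure of total trace $p$. They are real. Their values at lags $0\le h<n$ thus lie in the convex hull of the compact set
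$$\big\{(p\operatorname{Re}(e^{ih\omega}ww^*))_{0\le h<n}:\ \omega\in\mathbb R/2\pi\mathbb Z,\ |w|=1\big\}.$$
Carathéodory's theorem gives a finite sum $2\operatorname{Re}\sum_ke^{ih\omega_k}w_kw_k^*$. The two Gaussian matrices in (2) then have the same covariance. ∎

### 3.2 Hidden Markov Models with a Logarithmic Peak

**Theorem 1.** *Let $0<\delta=|1-\gamma|\le e^{-4}$ and $L=\log(1/\delta)$, and let $1\le r\le1/\delta$ be an integer. There are a constant $M=M(\gamma,r)$ and, for all large $n$, stationary models (1) with*
$$p/n\to\gamma,\qquad d=O(n),\qquad \|A\|<1,\qquad \Sigma_x=MI_p,\qquad \tau\le n/r,$$
*such that*
$$\limsup_{n\to\infty}\mathbb EV\le r\,(L+\log L+C).$$
*If $\sigma_\xi$ is a sufficiently large constant, the same bound holds for $\mathbb ER_X/\operatorname{Tr}\Sigma_\epsilon$.*

The proof is in Appendix A.

These models satisfy the eigenvalue hypothesis in Theorem 1 of Luo et al. Yet for $\gamma<1$ close to one, Fatou's lemma shows that $R_X/\operatorname{Tr}\Sigma_\epsilon$ cannot converge to $\gamma/(1-\gamma)$. That formula is thus not even a lower bound when the hidden chain may vary with $n$.

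### 3.3 A Lower Bound for All Stationary Gaussian Designs

**Theorem 2.** *Let $0<\lambda\le e^{-3}$ and $L=\log(1/\lambda)$, and let $r\ge1$ be real. Every stationary Gaussian design with $|1-p/n|\le\lambda$ and $\tau\le n/r$ satisfies*
$$V\ge r\,(L-4\log r-9\log L-C),$$
*both in expectation and with probability at least $1-e^{-n\lambda^3/2}$.*

The proof is in Appendix C. It passes through the following regularized statement, proved in Appendix B.

**Theorem 3.** *Under the hypotheses of Theorem 2,*
$$\mathbb EV_\lambda\ge r\,(L-4\log r-9\log L-C).$$

Theorem 3 also limits estimators other than least squares. Suppose $y_t=x_t\beta+e_t$ with independent standard Gaussian noise, and put the prior $\Sigma_x^{1/2}\beta\sim N(0,I/(n\lambda))$. The posterior covariance of $\Sigma_x^{1/2}\beta$ has trace $V_\lambda$, so $\mathbb EV_\lambda$ is the Bayes risk.

**Definition 2.** Let $\mathscr V_r(\gamma)$ be the infimum of $\liminf_n\mathbb EV$ over sequences of stationary Gaussian designs with $p/n\to\gamma$ and $\tau\le n/r$.

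**Corollary 1.** *For $\delta$ and $r$ as in Theorem 1,*
$$\mathscr V_r(\gamma)=r\Big(\log\frac1\delta+O\big(\log r+\log\log\tfrac1\delta\big)\Big),$$
*with an absolute implied constant. The same holds if the infimum is restricted to stationary HMMs (1).*

*Proof.* Combine Theorem 1 with Theorem 2 at $\lambda=2\delta$. ∎

**Remark.** The case $r=1$ gives the lowest peak over all stationary Gaussian designs. Reaching it requires very long memory. For fixed $K\ge1$, Theorem 2 shows that $\mathbb EV\le K\log(1/\delta)$ forces $\tau\ge(1-o(1))n/K$ as $\delta\to0$. At $p=n$, the choice $\lambda=n^{-1/3}\log n$ gives $V\ge(\frac13-o(1))\log n$ with probability tending to one.

## 4 A Worked Example

Let $n$ be odd and $p=n-1$. Give the $j$th pair of features an independent standard Gaussian initial value, and rotate it by $2\pi j/n$ at each step. The columns of $X$ are then orthogonal. The eigenvalues of $\Phi^T\Phi$ are independent unit exponentials, each repeated twice. Hence
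$$\lim_n\mathbb EV_\lambda=\int_0^\infty\frac{e^{-s}}{s+\lambda}\,ds=\log(1/\lambda)+O(1)\qquad(\lambda\to0).$$
Independent samples with the same marginal law give the Marchenko–Pastur value $(\sqrt{1+4/\lambda}-1)/2$. At $\lambda=10^{-6}$, the two values are about $13.2$ and $999.5$.

Without regularization, the occasional weak feature makes the integral diverge. For $\gamma<1$, Theorem 1 repairs this by letting each group of about $1/\delta$ feature pairs share one spare frequency.

## 5 Conclusion

The lowest double descent peak of a stationary Gaussian HMM is $\log(1/\delta)$ to leading order. Restricting the correlation time to $n/r$ multiplies it by $r$.

Some limitations remain. Our leading constants agree only for $r=\delta^{-o(1)}$, so the full transition to short memory is not determined. The extremal chains depend on $n$ and $\gamma$, and have a large, though constant, emission signal-to-noise ratio. We also do not treat a test point that continues the training trajectory.

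# Appendix

## A Proof of Theorem 1

### A.1 One block

Let $q$ be the smallest multiple of $r$ exceeding $1/\delta$, so that $q\le2/\delta$. Put $s=(1-1/q)/r$ if $\gamma<1$, and $s=1/r$ if $\gamma>1$. Define the $(q+1)\times q$ matrix
$$Q=\begin{pmatrix}D\\ h/\sqrt q\end{pmatrix}.$$
Here $D$ is block diagonal, with $q/r$ blocks $D_b$ of size $r\times r$ and entries $CN(0,s)$. The row $h$ has entries $CN(0,1)$. All these entries are independent.

**Lemma 3.** $\ q^{-1}\mathbb E\operatorname{Tr}(Q^*Q)^{-1}\le r(L+\log L+C)$.

*Proof.* The $j$th diagonal entry of $(Q^*Q)^{-1}$ is the inverse squared distance from column $j$ to the span of the other columns. Condition on those columns. Their orthogonal complement contains two orthogonal vectors:

- $(\nu,0)$, where $\nu$ is a unit normal to the columns of $D_{-j}$. It is supported on the block containing $j$.
- $(u,1)$, where $u$ is the minimum-norm solution of $u^*D_{-j}=-h_{-j}/\sqrt q$.

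The row $-hD^{-1}/\sqrt q$ also solves this equation, so $q|u|^2\le|hD^{-1}|^2$.

The first vector is an eigenvector of the covariance of column $j$. The projections of that column on the two normalized vectors are therefore independent complex Gaussians. Their variances are $s$ and at least $1/(q+q|u|^2)$. With $S=q+sq|u|^2$, the squared distance dominates $s(E_1+E_2/S)$, where $E_1,E_2$ are independent unit exponentials. Moreover,
$$\mathbb E\Big[\frac1{E_1+E_2/S}\,\Big|\,S\Big]=\int_0^\infty\frac{dx}{(1+x)(1+x/S)}=\frac{S\log S}{S-1}\le1+\log S.$$

Now $S\le q+\sum_bs|h_bD_b^{-1}|^2$. By unitary invariance, each summand has the law of $|h_b|^2/E_1$, with independent numerator and denominator. Take $\alpha=1-1/\log q$. Subadditivity of $x^\alpha$ gives
$$\mathbb ES^\alpha\le q^\alpha+(q/r)\,r^\alpha\,\Gamma(1-\alpha)\le q(1+\log q).$$
Thus $\mathbb E\log S\le\alpha^{-1}\log\mathbb ES^\alpha\le\log q+\log\log q+C$. Finally, $1/s\le r(1+2/q)$. ∎

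### A.2 The hidden chain

Put $n'=\lfloor(n-1)/2\rfloor$. We form a complex Gaussian matrix $\mathbf Q$ with $n'$ rows and independent entries.

- If $\gamma<1$, place $k=\lfloor\gamma n/(2q)\rfloor$ copies of $Q$ along the diagonal, and add zero rows.
- If $\gamma>1$, place $k=\lfloor n'/q\rfloor$ copies of $Q^T$ along the diagonal, and add zero rows. Then add columns, each with $r$ entries of variance $1/r$, until there are $\lfloor\gamma n/2\rfloor$ columns.

The blocks fit for large $n$ because $q>1/\delta$. The entry variances $s_{jc}$ are at most $1/r$ and sum to one in each column. Let $p$ be twice the number of columns.

Give the hidden state one coordinate $\zeta_{jc}\in\mathbb C\cong\mathbb R^2$ for each nonzero $s_{jc}$, so that $d=O(rn)$. Let the orthogonal map $O$ multiply $\zeta_{jc}$ by $e^{2\pi ij/n}$. Let $zU$ list the real and imaginary parts of the sums $\sum_j\sqrt{s_{jc}}\,\zeta_{jc}$. Then $U^TU=I_p$. For $\eta=1/M\le1/2$, set
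$$\rho=1-\eta^3/n,\qquad A=\rho O,\qquad \sigma_\varepsilon^2=1-\rho^2,\qquad W=\sqrt{M-1}\,U.$$
This model is stationary, with $\Sigma_x=MI_p$ and
$$\Phi=\sqrt{1-\eta}\,\Phi_1+\sqrt\eta\,\Xi.$$
Here $\Phi_1$ has rows $z_tU/\sqrt n$, and $\Xi$ is independent of it with i.i.d. $N(0,1/n)$ entries.

Let $\Phi_0$ have rows $z_0O^tU/\sqrt n$, and realize $\mathbf Q_{jc}=\sqrt{s_{jc}/2}\,\zeta_{jc}$ from the coordinates of $z_0$. Let $F$ have columns $v(2\pi j/n)$ for $1\le j\le n'$. Up to a unitary right factor, $\Phi_0$ equals $[F\mathbf Q,\ \bar F\bar{\mathbf Q}]$. Since $[F,\bar F]$ has orthonormal columns, the nonzero singular values of $\Phi_0$ are those of $\mathbf Q$, each repeated twice.

In particular, $\|\Phi_0\|_F^2=\sum s_{jc}|\zeta_{jc}|^2\le|z_0|^2/r$, so $\|\operatorname{Cov}(\operatorname{vec}\Phi_0)\|\le1/r$. Passing to $\Phi_1$ multiplies the covariance between rows $t,t'$ by $\rho^{|t-t'|}$. This is a Schur product with a correlation matrix and cannot increase the norm. Hence $\tau\le n/r$ for $n\ge r$.

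### A.3 The effect of the noise

We first bound $\|\Phi^+\|$. Transpose if necessary so that $\Phi$ is tall. Put $\ell=|n-p|+1$ and $m=\lfloor\ell/4\rfloor$, both of order $n$.

For a unit vector $e$, the reciprocal of $e^T(\Phi^T\Phi)^{-1}e$ is the squared distance from $\Phi e$ to $\Phi(e^\perp)$. Given $\Phi_1$ and the restriction of $\Xi$ to $e^\perp$, it is a scaled noncentral chi-square variable, which stochastically dominates $(\eta/n)\chi_\ell^2$. Also,
$$\mathbb E(\chi_\ell^2)^{-m}=\prod_{j=1}^m(\ell-2j)^{-1}\le(2/\ell)^m.$$
For a standard Gaussian vector $g$ and $P\succeq0$, we have $\mathbb E(g^TPg)^m\ge m!\,\|P\|^m$. Therefore
$$\mathbb E\|\Phi^+\|^{2m}\le\frac{(n+2m)^m}{m!}\Big(\frac{2n}{\eta\ell}\Big)^m\le(C_\gamma/\eta)^m. \tag{3}$$
By Markov's inequality and the standard Gaussian norm bound, there is $c=c_\gamma>0$ such that
$$\mathcal E=\{\sigma_{\min}(\Phi)\ge c\sqrt\eta,\ \|\Xi\|\le3\}$$
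has probability tending to one. Since $V=\|\Phi^+\|_F^2/n\le\|\Phi^+\|^2$, (3) also gives $\mathbb E[V1_{\mathcal E^c}]\to0$.

Next, $\operatorname{Cov}(z_t-z_0O^t)=2(1-\rho^t)I$, so $\mathbb E\|\Phi_1-\Phi_0\|_F^2\le2\eta^3p$. Let $m'$ count the singular values of $\Phi_1-\Phi_0$ above $\sqrt\eta$. Then $\mathbb Em'\le2\eta^2p$. On $\mathcal E$, the matrices $\Phi$ and $\sqrt{1-\eta}\,\Phi_0$ differ by a matrix of rank at most $m'$ plus a matrix of norm at most $4\sqrt\eta$. Weyl's inequalities give
$$nV\le\frac{m'}{c^2\eta}+\sum_{i\le\min(n,p)}\psi_\eta(\sigma_i(\Phi_0)),\qquad \psi_\eta(x)=\max\big\{\sqrt{1-\eta}\,x-4\sqrt\eta,\ c\sqrt\eta\big\}^{-2}.$$

Adding columns does not decrease singular values. Thus all but at most $2q$ of the singular values in this sum dominate the $2kq\le n$ values supplied by the blocks. If $\sigma$ is a uniformly chosen singular value of $Q$, it follows that
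$$\limsup_n\mathbb EV\le2\gamma\eta/c^2+\mathbb E\psi_\eta(\sigma).$$
We have $\psi_\eta(x)\le C_\gamma x^{-2}$, and $\psi_\eta(x)\to x^{-2}$ as $\eta\to0$. By Lemma 3 and dominated convergence, a sufficiently small fixed $\eta$ gives the stated bound on $\mathbb EV$.

For the risk, note that $\|\Sigma_x^{1/2}B\|_F^2\le\mathbb E|z_0A|^2\le d$ and
$$\|\Sigma_x^{1/2}X^+ZA\|_F^2\le\|\Phi^+\|^2\|Z\|_F^2/n.$$
By (3) and Cauchy–Schwarz, the first term in Lemma 1 has expectation at most $C_{\gamma,\eta}d$. Since $\operatorname{Tr}\Sigma_\epsilon\ge d\sigma_\xi^2$, taking $\sigma_\xi^2\ge C_{\gamma,\eta}$ gives $\mathbb ER_X/\operatorname{Tr}\Sigma_\epsilon\le\mathbb EV+1$. ∎

## B Proof of Theorem 3

Write $\bar V=\mathbb EV_\lambda$ and $\ell=L-4\log r-8\log L$. We may assume $\bar V\le rL$ and $\ell>0$, since otherwise the claim is immediate. Use representation (2), and define the real matrices
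$$G=(\Phi^T\Phi+\lambda I)^{-1},\qquad H=G\Phi^T,\qquad N=I-\Phi H=\lambda(\Phi\Phi^T+\lambda I)^{-1}.$$
They satisfy $0\prec N\preceq I$, $\|H\|_F^2\le\operatorname{Tr}G$ and $\operatorname{Tr}N=n-p+\lambda\operatorname{Tr}G$. Consequently,
$$\mathbb E\|H\|_F^2\le n\bar V,\qquad \mathbb E\operatorname{Tr}N\le n\mu,\qquad \mu:=2\lambda rL\in[\lambda,\,2/L]. \tag{4}$$

Put $a(\theta)=v(\theta)^*Nv(\theta)$. By (4), this quantity is small at most frequencies. We weight each frequency by a truncated version of $\log(1/a)$. Set
$$a_+=\frac1{rL},\qquad a_-=\lambda r^3L^7,\qquad \varphi(t)=t-\log(1+t),$$
so that $\log(a_+/a_-)=\ell$. Define $\chi(a)=\varphi(t)$, where $t$ is $\log(a_+/a)$ clipped to $[0,\ell]$. The function $\chi$ is Lipschitz and nonincreasing. It equals $\Lambda:=\varphi(\ell)$ for $a\le a_-$.

For a deterministic cutoff $\kappa:\mathbb R/2\pi\mathbb Z\to[0,1]$, chosen in B.2, write $\kappa_k=\kappa(\omega_k)$ and $b_k=w_k^*Hv_k$. We bound the following quantity from above and below:
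$$S=2\operatorname{Re}\,\mathbb E\sum_k\kappa_k\,\chi(a(\omega_k))\,g_kb_k.$$

### B.1 Integration by parts

Direct differentiation gives
$$dH=G\,d\Phi^TN-H\,d\Phi\,H,\qquad dN=-N\,d\Phi\,H-H^Td\Phi^TN.$$
Fix $k$ and suppress it. Write $a=a(\omega_k)$, $T=w^*Gw$ and $c=w^THv$. The Wirtinger derivative $\bar\partial=\partial/\partial\bar g$ satisfies $\bar\partial\Phi=\bar vw^T$ and $\bar\partial\Phi^T=wv^*$. Since $H$ is real,
$$\bar\partial b=Ta-|c|^2,\qquad \bar\partial a=-(v^*N\bar v)\,c-a\bar b,\qquad |v^*N\bar v|\le a.$$
The sign of the term $-|c|^2$ is the essential consequence of stationarity.

Apply the identity $\mathbb E[gf]=\mathbb E[\bar\partial f]$ to the bounded Lipschitz function $\chi(a)b$. With $y=-a\chi'(a)\ge0$, we obtain
$$\operatorname{Re}\mathbb E[g\chi(a)b]\le\mathbb E\big[a\chi(a)T+y|b|^2+y|b||c|-\chi(a)|c|^2\big].$$
We have $a\chi(a)\le a\log_+(a_+/a)\le a_+$. Outside $(a_-,a_+)$ we may take $y=0$. Inside, $y=t/(1+t)$ and $\chi=\varphi(t)\ge t^2/(2(1+t))$. Hence
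$$y|b|^2+y|b||c|-\chi|c|^2\le\Big(y+\frac{y^2}{4\chi}\Big)|b|^2\le|b|^2.$$
It follows that $S\le2\,\mathbb E\sum_k(a_+T_k+|b_k|^2)$.

By (2), $2\sum_kT_k=\operatorname{Tr}G$. For every fixed real $p\times n$ matrix $P$,
$$2\sum_k|w_k^*Pv_k|^2=\operatorname{Var}\operatorname{Tr}(P\Phi)\le\|P\|_F^2/r.$$
The outer inequality is deterministic, so it applies to $P=H$. We conclude that
$$S\le n\bar V(a_++1/r)\le n(\bar V/r+1). \tag{5}$$

### B.2 Main term

We choose $\kappa$ to remove frequencies that carry unusually large variance. Put $J=rL^4$ and $\Delta=rL^3$. Distances below are on the circle. Call $\theta$ *heavy* if
$$\sum_{k:\,|\omega_k-\theta|\le1/n}|w_k|^2>J.$$
Let $\Omega$ consist of the heavy points and their negatives. Define
$$\kappa(\omega)=\min\big\{1,\ (n\operatorname{dist}(\omega,\Omega)-1)_+/\Delta\big\},$$
with $\kappa\equiv1$ if $\Omega$ is empty. This function is even and $(n/\Delta)$-Lipschitz. It vanishes within $1/n$ of each heavy point, so
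$$\sum_{k:\,|\omega_k-\theta|\le1/n}\kappa_k^2|w_k|^2\le J\qquad\text{for every }\theta. \tag{6}$$

Since $\sum_k|w_k|^2=p/2\le n$, any set of heavy points at mutual distances above $2/n$ has at most $n/J$ elements. Taking a maximal such set, we cover $\{\kappa<1\}$ by at most $2n/J$ arcs of radius $(\Delta+3)/n$. Its measure is therefore at most $C/L$.

Let $K=\frac n{2\pi}\int\kappa(\theta)v(\theta)v(\theta)^*\,d\theta$. This matrix is real because $\kappa$ is even. Since $\frac n{2\pi}\int vv^*\,d\theta=I$, we have $0\preceq K\preceq I$ and $\operatorname{Tr}K\ge n(1-C/L)$. Bessel's inequality and the bound $|v(\theta)^*v(\omega)|\le\pi/(n|\theta-\omega|)$ give
$$|(K-\kappa(\omega))v(\omega)|^2\le\frac n{2\pi}\int_{\mathbb R}\min\Big\{1,\frac{n^2x^2}{\Delta^2}\Big\}\frac{\pi^2}{n^2x^2}\,dx=\frac{2\pi}\Delta.$$

Let $\Phi_\kappa$ be the sum (2) with its $k$th term multiplied by $\kappa_k$. Independence of the $g_k$ gives $\mathbb E\|\Phi_\kappa-K\Phi\|_F^2\le2\pi p/\Delta$. Also,
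$$\operatorname{Tr}(HK\Phi)=\operatorname{Tr}(K(I-N))\ge\operatorname{Tr}K-\operatorname{Tr}N.$$
By (4) and Cauchy–Schwarz,
$$S_1:=2\operatorname{Re}\,\mathbb E\sum_k\kappa_kg_kb_k=\mathbb E\operatorname{Tr}(H\Phi_\kappa)\ge n\Big(1-\frac CL-\mu-C\sqrt{\bar V/\Delta}\Big)\ge n\Big(1-\frac CL\Big). \tag{7}$$

### B.3 Error term

Put $f(\theta)=\Lambda-\chi(a(\theta))$ and $F(\theta)=f(\theta)Hv(\theta)$. Then $S=\Lambda S_1-S_2$, where
$$S_2=2\operatorname{Re}\,\mathbb E\sum_k\kappa_kg_kw_k^*F(\omega_k).$$
The function $F$ depends on all the $g_k$. We separate the two by a pathwise identity, valid because $F$ is Lipschitz in $\theta$:
$$F(\omega)=\int_0^{1/n}\big[nF(\omega+x)-(1-nx)F'(\omega+x)\big]\,dx.$$
For $j=0,1$, define
$$\Theta_j(\theta)=\sum_{k:\,0\le\theta-\omega_k\le1/n}\kappa_k\big(1-n(\theta-\omega_k)\big)^jg_kw_k^*.$$
Then
$$\sum_k\kappa_kg_kw_k^*F(\omega_k)=n\int\big(\Theta_0F-\Theta_1F'/n\big)\,d\theta. \tag{8}$$

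Write $\langle\cdot\rangle$ for expectation combined with the uniform average over $\theta$, and put $\Theta=|\Theta_0|+|\Theta_1|$. By (6), each $\Theta_j(\theta)$ is a centered Gaussian vector with second moment at most $J$. Gaussian moment bounds give
$$\langle\Theta^{2L}\rangle^{1/L}\le CJL.$$

Let $\tilde v=v'/n$ and $\tilde a=\tilde v^*N\tilde v$. We have $|\tilde v|\le1$ and $\frac n{2\pi}\int\tilde v\tilde v^*\,d\theta\preceq I$. Thus $a,\tilde a\in[0,1]$, and (4) gives
$$\langle a\rangle,\ \langle\tilde a\rangle\le\mu,\qquad \langle|Hv|^2\rangle,\ \langle|H\tilde v|^2\rangle\le\bar V.$$

Since $0\le\varphi'\le1$, we have $0\le f\le\log_+(a/a_-)\le\sqrt{a/a_-}$. Moreover, $|a'|\le2n\sqrt{a\tilde a}$ and $|\chi'(a)|\le a^{-1}1_{a\ge a_-}$. Hence $|f'|/n\le2\sqrt{\tilde a/a_-}$ almost everywhere. Together these yield
$$|F|+|F'|/n\le C\sqrt{(a+\tilde a)/a_-}\,\big(|Hv|+|H\tilde v|\big).$$

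By Hölder's inequality and $\mu^{-1/L}\le\lambda^{-1/L}=e$,
$$\langle\Theta^2(a+\tilde a)\rangle\le CJL\,\mu^{1-1/L}\le CJL\mu.$$
Applying Cauchy–Schwarz in (8), we get
$$|S_2|\le Cn\sqrt{\frac{JL\mu\bar V}{a_-}}\le Cn, \tag{9}$$
because $JL\mu\bar V\le2\lambda r^3L^7=2a_-$.

Finally, combine (5), (7) and (9), using $0\le\Lambda\le L$:
$$\bar V/r\ge\Lambda-C\ge\ell-\log(1+L)-C\ge L-4\log r-9\log L-C.\qquad∎$$

## C Proof of Theorem 2

If $p\le n$, then $V=\frac1n\operatorname{Tr}(\Phi^T\Phi)^{-1}\ge V_\lambda$.

If $p>n$, then $\sqrt n\,\Sigma_x^{1/2}X^+$ is a right inverse of $\Phi$. Its Frobenius norm is at least that of $\Phi^+$, so
$$V\ge\frac1n\operatorname{Tr}(\Phi\Phi^T)^{-1}\ge V_\lambda-\frac{p-n}{n\lambda}\ge V_\lambda-1.$$
In both cases, Theorem 3 gives the bound in expectation.

As a function of $\Phi$, the quantity $V_\lambda$ has gradient $-2\Phi G^2/n$. Since $2x/(x^2+\lambda)^2\le\lambda^{-3/2}$ and $\Phi$ has rank at most $n$, this gradient has Frobenius norm at most $(n\lambda^3)^{-1/2}$. Also $\operatorname{Cov}(\operatorname{vec}\Phi)\preceq I$. Gaussian concentration therefore gives
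$$\mathbb P(V_\lambda\le\mathbb EV_\lambda-1)\le e^{-n\lambda^3/2}.$$
Outside this event, $V\ge\mathbb EV_\lambda-2$. Increasing $C$ by two completes the proof. ∎
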